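# A short proof for the universal fast gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Nesterov's convergence theorem for the Universal Fast Gradient Method. It covers the original scheme, with an arbitrary norm, a Bregman distance and a composite term, and it delivers the original constants. The usual analysis follows a tolerance that changes at every trial of the line search, and ends with a recurrence involving fractional powers. We show that one fixed tolerance is enough. Finiteness of the line search and the optimal rate then follow together from a single elementary lemma, in which the Hölder exponent does not appear.

**Keywords** Convex optimization · Universal methods · Fast gradient method · Hölder continuous gradient · Complexity bounds

**Mathematics Subject Classification** 90C25 · 90C60 · 68Q25

## 1 Introduction

**Motivation** The Universal Fast Gradient Method of Nesterov [7] minimizes a composite convex function $\tilde f=f+\Psi$ up to a prescribed accuracy $\epsilon$, without being told how smooth $f$ is. Suppose that $\nabla f$ is Hölder continuous with exponent $\nu\in[0,1]$ and constant $M_\nu$. The main result of that paper [7, Theorem 3] says that the method is well defined, and that its iterates $y_k$ and scaling coefficients $A_k$ satisfy

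$$\tilde f(y_k)-\tilde f(x^*)\le\frac{\xi(x_0,x^*)}{A_k}+\frac\epsilon2,\qquad A_k\ge\left[\frac{\epsilon^{1-\nu}k^{1+3\nu}}{2^{2+4\nu}M_\nu^2}\right]^{\frac1{1+\nu}},\tag{1.1}$$

where $\xi$ is the Bregman distance. The resulting complexity has the optimal order for every $\nu$ (see [6]).

The first inequality in (1.1) is proved as for smooth functions. The work specific to universality lies in the analysis of the line search. A trial constant $L$ is tested with a tolerance proportional to $\epsilon\tau$, where the step $\tau$ itself depends on $L$. The standard argument resolves this dependence in three stages.

(a) A limit argument shows that $L$ grows faster than the value required by the shrinking tolerance, so that the search stops.

(b) Each accepted constant is bounded in terms of its own step:

$$L\le2\left[M_\nu^2/(\epsilon\tau)^{1-\nu}\right]^{\frac1{1+\nu}}.\tag{1.2}$$

A full justification compares the steps of the accepted trial and the last rejected one. It also needs an induction over the iterations, since the first trial may be accepted.

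(c) Inequality (1.2) is converted into a recurrence $A_{k+1}-A_k\ge cA_{k+1}^{2\nu/(1+3\nu)}$, which is then solved.

Later work shortened parts of this argument. Gasnikov and Nesterov [3] use a scheme with only one projection and solve the recurrence by concavity of a power function. Gutman and Peña [5] derive the analogue of the first inequality in (1.1) from Fenchel duality, and treat the recurrence in a separate lemma. Grimmer [4] keeps the original method and extends the recurrence to sums of functions with different exponents. All these proofs pass through a bound of type (1.2) and a recurrence depending on $\nu$.

In this paper, we replace all three stages by one observation. Fix a number of iterations $n$, for the analysis only, and let $H/2$ be a smoothness constant of $f$ for the *single* tolerance $\epsilon/(n+2)$. As long as $A_k\le n(n+2)/(4H)$, every trial with $L\le H$ is automatically granted at least this tolerance. Hence the line search cannot pass the level $H$. But then $A_k$ grows as in the smooth case, and it crosses the threshold within $n$ iterations. For Hölder classes, this threshold is already at least the bound in (1.1). No rejected trial is examined, inequality (1.2) is never needed, and $\nu$ enters only through the value substituted for $H$.

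Several ingredients are known. The quadratic upper bound with an additive error, and a tolerance of order $\epsilon/n$, come from Devolder, Glineur and Nesterov [2], where they are used to set the parameters of the method. Rodomanov, Jiang and Stich [9] fix the tolerance in the analysis only, for AdaGrad-type methods on a domain of known diameter. The closest argument that we know is in Nesterov [8, Theorem 3]. It keeps the line-search constants of a non-accelerated method for nonconvex problems below a level depending on the horizon. Bounds beyond Hölder classes are given in [8, Sect. 6] for a modified fast method, and by Zoll and Grimmer [11] for a fast method with a prescribed iteration budget. We have not compared the proofs of these last two results with ours, and we claim no priority for bounds of that kind.

Our contribution is the threshold argument of Lemma 2. Lemmas 1 and 3 are standard, and we prove them in full so that nothing is imported.

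**Contents** In Sect. 2 we state the problem and derive the quadratic upper bound. In Sect. 3 we recall the method and prove the theorem. In Sect. 4 we show that a restriction on the initial constant, left implicit in [7, Theorem 3], cannot be omitted. We also count the oracle calls and treat a sum of functions of different smoothness.

**Notation** Throughout, $E$ is a finite-dimensional real vector space with an arbitrary norm $\|\cdot\|$, and $\|\cdot\|_*$ is the dual norm. The symbol $\nabla f(x)$ stands for the subgradient returned by the oracle at $x$. The error of linearization is

$$\beta(x,y)\stackrel{\rm def}{=}f(y)-f(x)-\langle\nabla f(x),y-x\rangle.$$

## 2 Composite problem and quadratic upper bound

Our problem is

$$\min_{x\in Q}\left[\tilde f(x)\stackrel{\rm def}{=}f(x)+\Psi(x)\right].\tag{2.1}$$

Here $Q\subseteq E$ is closed and convex, $f$ is convex and subdifferentiable on $Q$, and $\Psi$ is closed and convex. We assume that there is a solution $x^*$ with finite value. For $\nu\in[0,1]$, let $M_\nu\in[0,+\infty]$ be the smallest constant such that

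$$\|\nabla f(x)-\nabla f(y)\|_*\le M_\nu\|x-y\|^\nu,\quad x,y\in Q,\ x\ne y.$$

We fix a differentiable prox-function $d$ that is strongly convex on $Q$ with parameter one. Thus its Bregman distance satisfies

$$\xi(x,y)\stackrel{\rm def}{=}d(y)-d(x)-\langle\nabla d(x),y-x\rangle\ge\tfrac12\|y-x\|^2,\quad x,y\in Q.\tag{2.2}$$

The Hölder condition is used only through the following fact (cf. [2] and [7, Lemma 2]).

**Lemma 1** *If $K,\delta>0$ and $K^{1+\nu}\delta^{1-\nu}\ge M_\nu^2$, then*

$$\beta(x,y)\le\frac K2\|y-x\|^2+\frac\delta2,\quad x,y\in Q.$$

*Proof* Let $r=\|y-x\|$. Integration along the segment gives

$$\beta(x,y)=\int_0^1\langle\nabla f(x+s(y-x))-\nabla f(x),y-x\rangle\,ds\le\frac{M_\nu r^{1+\nu}}{1+\nu}.$$

By the weighted inequality of arithmetic and geometric means,

$$M_\nu r^{1+\nu}\le(Kr^2)^{\frac{1+\nu}2}\delta^{\frac{1-\nu}2}\le\frac{1+\nu}2Kr^2+\frac{1-\nu}2\delta.$$

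Dividing by $1+\nu$, we get the claim. □

## 3 Universal fast gradient method

The scheme below is method (4.1) of [7], written without the trial indices.

> **Universal Fast Gradient Method** (3.1)
>
> **Initialization.** Take $x_0\in Q$, $L_0>0$ and $\epsilon>0$. Put $y_0=x_0$, $A_0=0$, $\phi_0=\xi(x_0,\cdot)$.
>
> **Iteration $k\ge0$.**
>
> 1. Compute $v_k=\arg\min_{u\in Q}\phi_k(u)$.
>
> 2. Try $L=L_k,2L_k,4L_k,\dots$ in turn. For each trial, find $a>0$ from $La^2=A_k+a$, and form
> $$A=A_k+a,\qquad\tau=a/A,\qquad x=\tau v_k+(1-\tau)y_k,$$
> $$\ell(u)=f(x)+\langle\nabla f(x),u-x\rangle+\Psi(u),$$
> $$\hat x=\arg\min_{u\in Q}\{\xi(v_k,u)+a\ell(u)\},\qquad y=\tau\hat x+(1-\tau)y_k.$$
> Accept the first trial for which
> $$\beta(x,y)\le\frac L2\|y-x\|^2+\frac\epsilon2\tau.\tag{3.2}$$
>
> 3. With the accepted values, put $y_{k+1}=y$, $A_{k+1}=A$, $L_{k+1}=L/2$, $\phi_{k+1}=\phi_k+a\ell$.

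The minimizers exist, since the functions involved are proper, closed and strongly convex. In every trial, the equation $La^2=A$ gives

$$LA\tau^2=1,\qquad LA_k=LA(1-\tau)=\frac{1-\tau}{\tau^2}.\tag{3.3}$$

The next lemma contains the whole analysis of the line search.

**Lemma 2** *Let an integer $n\ge1$ and a number $H\ge L_0$ satisfy*

$$\beta(x,y)\le\frac H4\|y-x\|^2+\frac\epsilon{n+2},\quad x,y\in Q.\tag{3.4}$$

*Then, for some $m\le n$, the method completes $m$ iterations using only constants $L\le H$, and*

$$A_m>\frac{n(n+2)}{4H}.$$

*Proof* Suppose that iteration $k$ starts with $L_k\le H$ and $4HA_k\le n(n+2)$, as is the case for $k=0$. In any trial with $L\le H$,

$$\left(\frac2\tau-1\right)^2\overset{(3.3)}{=}1+4LA_k\le(n+1)^2,\qquad\text{so that}\qquad\frac\epsilon2\tau\ge\frac\epsilon{n+2}.$$

Hence (3.4) implies (3.2) whenever $H/2\le L\le H$. Doubling cannot jump over this interval, so the search stops with $L\le H$. Therefore $L_{k+1}\le H$, and

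$$\sqrt{A_{k+1}}-\sqrt{A_k}\ge\frac a{2\sqrt{A_{k+1}}}=\frac1{2\sqrt L}\ge\frac1{2\sqrt H}.$$

For $k=0$ the gain is twice as large, since $A_1=1/L\ge1/H$.

This reasoning can be repeated until $4HA_k>n(n+2)$. If that has not happened for any $k<n$, then summation gives $2\sqrt{HA_n}\ge n+1$, and it happens for $k=n$. □

We also need the usual relation for the estimating functions. Inequality (3.6) below is the three-point property (cf. [1] and [7, Lemma 3]), and keeping $\Psi$ inside the model $\ell$ follows Tseng [10]. Let $\phi_k^*=\phi_k(v_k)$. Terms with the factor $A_0=0$ are read as zero.

**Lemma 3** *After $k\ge0$ completed iterations,*

$$A_k\tilde f(y_k)\le\phi_k^*+\frac\epsilon2A_k.\tag{3.5}$$

*Proof* By construction, $h=\phi_k-\xi(v_k,\cdot)$ is an affine function plus $A_k\Psi$, so it is convex. Take $u\in Q$ and $u_s=v_k+s(u-v_k)$ with $s\in(0,1]$. Since $v_k$ minimizes $\phi_k$,

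$$h(u)-h(v_k)\ge\frac{h(u_s)-h(v_k)}s\ge-\frac{\xi(v_k,u_s)}s.$$

The right-hand side tends to zero with $s$, because $d$ is differentiable. Thus

$$\phi_k(u)\ge\phi_k^*+\xi(v_k,u),\quad u\in Q.\tag{3.6}$$

For $k=0$, both sides of (3.5) vanish. Assume (3.5) for some $k$, and consider the trial accepted at iteration $k$. Then

$$\begin{aligned}\phi_{k+1}^*+\frac\epsilon2A&\ge\phi_k^*+\xi(v_k,\hat x)+a\ell(\hat x)+\frac\epsilon2A\\&\ge A_k\ell(y_k)+a\ell(\hat x)+\frac12\|\hat x-v_k\|^2+\frac\epsilon2a\\&\ge A\left[\ell(y)+\frac L2\|y-x\|^2+\frac\epsilon2\tau\right]\overset{(3.2)}{\ge}A\tilde f(y).\end{aligned}$$

The first line uses (3.6) and the definition of $\hat x$. The second uses (3.5), the bound $\ell\le\tilde f$, and (2.2). The third uses convexity of $\ell$, the identity $y-x=\tau(\hat x-v_k)$, and $LA\tau^2=1$. □

Now the theorem follows by substitution. Denote

$$H_k\stackrel{\rm def}{=}2\left[M_\nu^2\left(\frac{k+2}{2\epsilon}\right)^{1-\nu}\right]^{\frac1{1+\nu}},\quad k\ge0.$$

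**Theorem 1** *Let $M_\nu<+\infty$ for some $\nu\in[0,1]$. For any $L_0>0$, every iteration of method (3.1) terminates, inequality (3.5) holds for all $k\ge0$, and*

$$A_k>\frac{k(k+2)}{4\max\{L_0,H_k\}},\qquad\tilde f(y_k)-\tilde f(x^*)\le\frac{\xi(x_0,x^*)}{A_k}+\frac\epsilon2,\qquad k\ge1.\tag{3.7}$$

*In particular, if $L_0\le H_0$, then for all $k\ge1$*

$$A_k\ge\left[\frac{\epsilon^{1-\nu}k^{1+3\nu}}{2^{2+4\nu}M_\nu^2}\right]^{\frac1{1+\nu}},\qquad\tilde f(y_k)-\tilde f(x^*)\le\left[\frac{2^{2+4\nu}M_\nu^2}{\epsilon^{1-\nu}k^{1+3\nu}}\right]^{\frac1{1+\nu}}\xi(x_0,x^*)+\frac\epsilon2.\tag{3.8}$$

*Proof* Fix $n\ge1$ and put $H=\max\{L_0,H_n\}$. Lemma 1 with $K=H/2$ and $\delta=2\epsilon/(n+2)$ gives (3.4). By Lemma 2, the method produces a coefficient $A_m>n(n+2)/(4H)$ with $m\le n$. Since $H_n=O(n)$, these thresholds tend to infinity with $n$. So the method produces infinitely many coefficients, which means that every iteration terminates. As $A_n\ge A_m$, the first inequality in (3.7) follows.

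Lemma 3 now applies to all $k$. Each model $\ell$ lies below $\tilde f$, so $\phi_k^*\le\phi_k(x^*)\le\xi(x_0,x^*)+A_k\tilde f(x^*)$. Together with (3.5), this is the second inequality in (3.7).

Finally, if $L_0\le H_0$, then $L_0\le H_k$, and

$$A_k^{1+\nu}>\left[\frac{k(k+2)}{4H_k}\right]^{1+\nu}=\frac{\epsilon^{1-\nu}k^{1+\nu}(k+2)^{2\nu}}{2^{2+4\nu}M_\nu^2}.$$

Replacing $k+2$ by $k$, we obtain (3.8). □

Termination, (3.5) and (3.8) are all the assertions of [7, Theorem 3], with the same constants. We have not tried to optimize them. For $\nu<1$, the recurrence argument in [4] improves the bound on $A_k$ in (3.8) by a factor of at most two.

## 4 Complexity estimates

**1. The initial constant** Theorem 3 in [7] is printed without a condition on $L_0$. However, its proof uses (1.2) at the first iteration, where $\tau=1$, and this already implies $L_0\le H_0$. Theorems 1 and 2 of that paper assume a stronger condition explicitly. So our hypothesis asks for nothing beyond the original argument.

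Without any restriction on $L_0$, both bounds in (3.8) are false. For the first, note that $A_1\le1/L_0$. For the second, take

$$Q=E=\mathbb R,\quad d(u)=\tfrac12u^2,\quad x_0=0,\quad f(u)=\tfrac12(u-1)^2,\quad\Psi=0,\quad\epsilon=\tfrac14.$$

With $\nu=1$, the bound would give $f(y_4)\le\frac38$. But the first four accepted constants are at least $L_0/8$. As $L_0\to\infty$, the corresponding weights $a$ tend to zero, so $y_4\to0$ and $f(y_4)\to\frac12$. Estimate (3.7) remains valid for every $L_0$.

**2. Iterations and oracle calls** By (3.8), if $L_0\le H_0$, then $y_k$ is an $\epsilon$-solution of (2.1) for every $k\ge1$ such that

$$k\ge\left(\frac{2^{\frac{3+5\nu}2}M_\nu}\epsilon\right)^{\frac2{1+3\nu}}\xi(x_0,x^*)^{\frac{1+\nu}{1+3\nu}}.$$

The method does not use $\nu$, so we may take the best exponent for which the hypotheses hold. This recovers estimate (4.5) of [7].

Lemma 2 also bounds the cost of the line search. Let $n$ and $H$ satisfy its assumptions, with $n(n+2)\ge8H\xi(x_0,x^*)/\epsilon$. For the index $m$ that it provides, $A_m>2\xi(x_0,x^*)/\epsilon$, so $y_m$ is an $\epsilon$-solution. Iteration $k$ makes $2+\log_2(L_{k+1}/L_k)$ trials, with two oracle calls in each. Hence the number of calls needed to compute $y_m$ is

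$$4m+2\log_2\frac{L_m}{L_0}\le4n+2\log_2\frac H{L_0}.$$

**3. Sums of functions** Since $\beta$ is additive in $f$, sums require no new analysis. For example, let $f=f_0+f_1$ and $\nabla f=\nabla f_0+\nabla f_1$, where the convex functions $f_0$ and $f_1$ have finite constants $M_0$ and $M_1$, respectively. Such a sum need not belong to any Hölder class. Apply Lemma 1 to $f_0$ with $\delta=2\epsilon/(n+2)$, and to $f_1$ with $K=M_1$ and $\delta\to0$. We get (3.4) with

$$H=2M_1+\frac{(n+2)M_0^2}\epsilon.$$

If $L_0\le2M_1+2M_0^2/\epsilon$, the proof of Theorem 1 gives

$$\tilde f(y_n)-\tilde f(x^*)\le\left[\frac{8M_1}{n(n+2)}+\frac{4M_0^2}{\epsilon n}\right]\xi(x_0,x^*)+\frac\epsilon2,\quad n\ge1.$$

Thus the smooth and nonsmooth complexities add. Grimmer [4] proved this property of the method, for arbitrary finite sums, by solving a recurrence with several different powers. Here any finite sum is handled by dividing the tolerance $\epsilon/(n+2)$ among its terms, and only the value of $H$ changes.
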